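# A Short Proof of the Excess Risk Bound for Conditional Meta-Learning of Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-learning infers a function that assigns to each task a linear representation, based on the task's side information. Denevi, Pontil and Ciliberto bounded the excess risk of the function obtained by stochastic gradient descent on a convex surrogate. Their proof combines a stability analysis of the within-task algorithm with a Fenchel duality analysis of the surrogate. In this work we replace both with one inequality for the optimal value of the within-task problem, proved by completing a square. Changing the representation in this inequality gives the meta-subgradient. Resampling one data point gives the generalization bound, because resampling does not change the expected optimal value. We recover the theorem with the same assumptions, step size and constants, including non-smooth losses and singular representations.

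## 1 Introduction

Meta-learning uses past tasks to tune the algorithm that will solve future ones [2]. One well-studied instance tunes a linear representation, namely a positive semidefinite matrix that defines the regularizer used within each task [1, 6, 9]. A single matrix serves poorly when different groups of tasks rely on different features. For this reason Denevi, Pontil and Ciliberto [8], building on work about bias vectors [5, 7], let the matrix depend on side information. Their main theorem [8, Thm. 5] states that, after $T$ tasks, the learned conditioning function matches the risk bound of any fixed competitor up to a term of order $T^{-1/2}$.

The proof in [8] studies how the within-task problem reacts to two kinds of change. A change of the data is treated by stability [3]. One solves the problem on two neighboring datasets, bounds the distance between the solutions by strong convexity, and converts that distance into a difference of losses. A change of the representation is treated by duality [9]. One passes to the Fenchel dual, invokes strong duality and differentiates a maximum.

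In this work we show that neither analysis is needed. We solve the problem once, replace each loss by its tangent at that solution, and minimize the resulting quadratic. This bounds from below the optimal value of every other instance, whether it differs in the data or in the representation.

Our argument draws on known ideas. The tangent bound is an elementary form of weak duality. Convexity of the optimal value in the representation is familiar from kernel and feature learning [10, 1]. Multipliers and comparisons of optimal values appear in leave-one-out bounds for kernel methods [15, 16], and exchangeability with an additional point is used in [3, 11]. The fact that an antisymmetric function of an exchangeable pair has mean zero is the starting point of Stein's method [14]. Our last step is the standard analysis of projected stochastic gradient descent [17, 4], as in [8]. What we contribute is the observation that one inequality for the optimal value gives both halves of the analysis, with the constants of [8]. We have not found this argument in the literature.

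**Contributions and Organization.** After recalling the setting in Sec. 2, we make three contributions. First, in Sec. 3, we prove the value inequality and deduce the risk bound for a fixed conditioning function [8, Thm. 1]. Second, in Sec. 4, we obtain the meta-subgradient from the same inequality and prove the main theorem. Third, we note in Rem. 1 that [8] gives two expressions for the meta-subgradient, and that only the one derived in its appendix is always valid at singular matrices. Sec. 5 concludes. The appendix contains two complements, neither of which is used in the proof.

## 2 The Conditional Representation Learning Setting

In this section we recall the framework of [8], starting from the inner algorithm.

**Within-Task Algorithms.** A task is a distribution $\mu$ on $\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$. Given a loss $\ell$ and a dataset $Z=(x_i,y_i)_{i=1}^n$, the expected and empirical risks are

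$$
\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle x,w\rangle,y),\qquad 
\mathcal R_Z(w)=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle,y_i).
$$

**Assumption 1.** For every $y$, the function $\ell(\cdot,y)$ is convex and $L$-Lipschitz. Every $x\in\mathcal X$ satisfies $\|x\|\le R$.

Let $\mathbb S_+^d$ be the cone of positive semidefinite $d\times d$ matrices, and let $\dagger$ denote the pseudoinverse. For a symmetric matrix $\theta$ we write $q_\theta(v)=\langle v,\theta v\rangle$. Given a representation $\theta\in\mathbb S_+^d$, the inner algorithm returns the minimizer $w=A(\theta,Z)$ of the first problem in

$$
F(\theta,Z)=\min_{w\in\operatorname{Ran}(\theta)}\Big\{\mathcal R_Z(w)+\tfrac12\langle w,\theta^\dagger w\rangle\Big\}
=\min_{u\in\mathbb R^d}\Big\{\mathcal R_Z(\theta^{1/2}u)+\tfrac12\|u\|^2\Big\}.\tag{1}
$$

The two problems agree because $\langle w,\theta^\dagger w\rangle$ is the least value of $\|u\|^2$ subject to $\theta^{1/2}u=w$.

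We use the basic calculus of finite convex functions [12, §23]: subgradients exist everywhere, $\partial(f+h)=\partial f+\partial h$, and $\partial(f\circ P)(u)=P^\top\partial f(Pu)$ for a matrix $P$. The first-order condition for the second problem in Eq. (1) is therefore $u=-\theta^{1/2}g$ for some $g\in\partial\mathcal R_Z(w)$. Hence $w=A(\theta,Z)$ satisfies

$$
w=-\theta g,\qquad g=\frac1n\sum_{i=1}^n\alpha_ix_i,\qquad \alpha_i\in\partial\ell(\cdot,y_i)(\langle x_i,w\rangle)\subseteq[-L,L].\tag{2}
$$

We call any such $g$ a *certificate* for $(\theta,Z)$. By Eq. (2) and $\theta\theta^\dagger\theta=\theta$,

$$
\|g\|\le LR,\qquad F(\theta,Z)=\mathcal R_Z(w)+\tfrac12q_\theta(g).\tag{3}
$$

**Conditional Meta-Learning.** An environment $\rho$ generates a task $\mu$ together with side information $s\in\mathcal S$. Given $(\mu,s)$, the dataset is drawn as $Z\sim\mu^n$. A conditioning function is a map $\tau:\mathcal S\to\mathbb S_+^d$. Its transfer risk and the benchmark are

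$$
\mathcal E_\rho(\tau)=\mathbb E_{(\mu,s)\sim\rho}\,\mathbb E_{Z\sim\mu^n}\,\mathcal R_\mu\big(A(\tau(s),Z)\big),\qquad
\mathcal E_\rho^*=\mathbb E_{\mu}\,\mathcal R_\mu(w_\mu),
$$

where $w_\mu$ minimizes $\mathcal R_\mu$. The bounds involve the conditional covariance matrices

$$
W(s)=\mathbb E\big[w_\mu w_\mu^\top\,\big|\,s\big],\qquad \Sigma(s)=\mathbb E\big[\mathbb E_{(x,y)\sim\mu}\,xx^\top\,\big|\,s\big].
$$

The second is denoted $C(s)$ in [8].

As is implicit in [8], all maps and selections are measurable, $W(s)$ is finite, and the risks are finite, meaning that $\ell(0,y)$ and $\mathcal R_\mu(w_\mu)$ are integrable. Eqs. (2) and (3) give $|F(\theta,Z)-\mathcal R_Z(0)|\le2(LR)^2\|\theta\|$, so $F$ is integrable whenever $\theta$ is bounded.

## 3 The Risk of a Fixed Conditioning Function

We begin with the inequality on which the whole analysis rests.

**Lemma 1 (Value Inequality).** *Under Asm. 1, let $w=A(\theta,Z)$ have certificate $g$. For every $\theta'\in\mathbb S_+^d$, every dataset $Z'$ and every $g'\in\partial\mathcal R_{Z'}(w)$,*

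$$
F(\theta',Z')-F(\theta,Z)\ \ge\ \mathcal R_{Z'}(w)-\mathcal R_Z(w)-\tfrac12q_\theta(g'-g)-\tfrac12q_{\theta'-\theta}(g').
$$

*Proof.* We bound $\mathcal R_{Z'}$ by its tangent at $w=-\theta g$ and complete the square. For every $u\in\mathbb R^d$,

$$
\begin{aligned}
\mathcal R_{Z'}(\theta'^{1/2}u)+\tfrac12\|u\|^2
&\ge\mathcal R_{Z'}(w)+\langle g',\theta'^{1/2}u-w\rangle+\tfrac12\|u\|^2\\
&\ge\mathcal R_{Z'}(w)+\langle g',\theta g\rangle-\tfrac12q_{\theta'}(g').
\end{aligned}
$$

Thus the last line is a lower bound on $F(\theta',Z')$. Subtract the expression for $F(\theta,Z)$ in Eq. (3), and use $\langle g',\theta g\rangle-\frac12q_\theta(g)=\frac12q_\theta(g')-\frac12q_\theta(g'-g)$. ∎

Our first application keeps the representation fixed and resamples one point. The left side of the inequality then has mean zero.

**Proposition 2 (Generalization by Resampling).** *Under Asm. 1, for every task $\mu$ and every $\theta\in\mathbb S_+^d$, the vector $w=A(\theta,Z)$ satisfies*

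$$
\mathbb E_{Z\sim\mu^n}\big[\mathcal R_\mu(w)-\mathcal R_Z(w)\big]\le\frac{2L^2}{n}\,\mathbb E_{(x,y)\sim\mu}\,q_\theta(x).
$$

*Proof.* Draw $(x_0,y_0)\sim\mu$ independently of $Z$, and let $Z^i$ be $Z$ with its $i$-th point replaced by $(x_0,y_0)$. Take $g$ and $\alpha_1,\dots,\alpha_n$ from Eq. (2), and any $\alpha_0\in\partial\ell(\cdot,y_0)(\langle x_0,w\rangle)$. Then $g'=g+(\alpha_0x_0-\alpha_ix_i)/n$ belongs to $\partial\mathcal R_{Z^i}(w)$. Since $\frac12q_\theta(a-b)\le q_\theta(a)+q_\theta(b)$, Lemma 1 with $\theta'=\theta$ gives

$$
F(\theta,Z^i)-F(\theta,Z)\ \ge\ \frac{\ell(\langle x_0,w\rangle,y_0)-\ell(\langle x_i,w\rangle,y_i)}{n}-\frac{L^2}{n^2}\big(q_\theta(x_0)+q_\theta(x_i)\big).
$$

Sum over $i=1,\dots,n$ and take expectations. The left side vanishes, because each $Z^i$ has the same law as $Z$. What remains is the claim. ∎

This bound explains the surrogate chosen in [8], namely

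$$
\Delta(\theta,Z)=F(\theta,Z)+\frac{2L^2}{n^2}\sum_{i=1}^nq_\theta(x_i),\qquad
\hat{\mathcal E}_\rho(\tau)=\mathbb E_{(\mu,s)\sim\rho}\,\mathbb E_{Z\sim\mu^n}\,\Delta(\tau(s),Z).
$$

We call $\tau$ *admissible* if $\operatorname{Ran}(W(s))\subseteq\operatorname{Ran}(\tau(s))$ for almost every $s$. The next statement contains [8, Thm. 1].

**Theorem 3 (Excess Risk of a Fixed Conditioning Function).** *Under Asm. 1, every $\tau$ satisfies $\mathcal E_\rho(\tau)\le\hat{\mathcal E}_\rho(\tau)$. If $\tau$ is admissible, then*

$$
\hat{\mathcal E}_\rho(\tau)-\mathcal E_\rho^*\ \le\ U(\tau):=\frac{\mathbb E_s\operatorname{Tr}\big(\tau(s)^\dagger W(s)\big)}{2}+\frac{2L^2\,\mathbb E_s\operatorname{Tr}\big(\tau(s)\Sigma(s)\big)}{n}.
$$

*Proof.* The first claim follows from Prop. 2, since $\mathcal R_Z(w)\le F(\theta,Z)$ by Eq. (3).

For the second, let $Q_s$ be the orthogonal projector onto the kernel of $\tau(s)$. Admissibility gives $\mathbb E[\|Q_sw_\mu\|^2\mid s]=\operatorname{Tr}(Q_sW(s))=0$. So $w_\mu$ is almost surely feasible in Eq. (1), and

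$$
F(\tau(s),Z)\le\mathcal R_Z(w_\mu)+\tfrac12\langle w_\mu,\tau(s)^\dagger w_\mu\rangle .
$$

Add the second term of $\Delta$ to both sides and take expectations. ∎

## 4 Analysis of the Conditional Meta-Learning Algorithm

We now turn to the conditioning functions learned in [8]. Fix a feature map $\Phi:\mathcal S\to\mathbb R^k$ and set $B_s=I_d\otimes\Phi(s)\in\mathbb R^{dk\times d}$. The functions are

$$
\tau_\omega(s)=B_s^\top HB_s+C,\qquad \omega=(H,C)\in\Omega=\mathbb S_+^{dk}\times\mathbb S_+^d .
$$

Matrices and pairs of matrices carry the Frobenius inner product. The following is Asm. 3 of [8].

**Assumption 2.** Every $s\in\mathcal S$ satisfies $\|\Phi(s)\|\le K$.

**The Convex Surrogate Problem.** The meta-loss is $\mathcal L(\omega,s,Z)=\Delta(\tau_\omega(s),Z)$. Its properties come from our second application of Lemma 1, in which the data are fixed and the representation changes.

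**Proposition 4 (Subgradients of the Meta-Loss).** *Under Asms. 1 and 2, the function $\mathcal L(\cdot,s,Z)$ is convex on $\Omega$. If $g$ is a certificate for $(\tau_\omega(s),Z)$, then*

$$
\nabla=\big(B_sMB_s^\top,\ M\big),\qquad M=-\frac12gg^\top+\frac{2L^2}{n^2}\sum_{i=1}^nx_ix_i^\top,\tag{4}
$$

*is a subgradient at $\omega$, and*

$$
\|\nabla\|_F\le G:=(1+K^2)(LR)^2\Big(\frac12+\frac2n\Big).
$$

*Proof.* Let $\omega'\in\Omega$, $\theta=\tau_\omega(s)$ and $\theta'=\tau_{\omega'}(s)$. With $Z'=Z$ and $g'=g$, Lemma 1 reads $F(\theta',Z)-F(\theta,Z)\ge-\frac12q_{\theta'-\theta}(g)$. Consequently,

$$
\mathcal L(\omega',s,Z)-\mathcal L(\omega,s,Z)\ge\langle M,\theta'-\theta\rangle=\langle\nabla,\omega'-\omega\rangle .
$$

Thus $\nabla$ is a subgradient. A function with a subgradient at every point of $\Omega$ is a maximum of affine functions, so it is convex.

Finally, $\|g\|\le LR$ and $\|x_i\|\le R$ give $\|M\|_F\le(LR)^2(\frac12+\frac2n)$. Since $B_s^\top B_s=\|\Phi(s)\|^2I_d$, we also have $\|B_sMB_s^\top\|_F\le K^2\|M\|_F$. ∎

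**The Conditional Meta-Learning Estimator.** The estimator of [8] is averaged projected stochastic gradient descent (SGD) on this meta-loss.

> **Algorithm 1** (SGD on the Surrogate [8])
>
> **Input** step size $\gamma$ and $\omega_0=(H_0,C_0)\in\Omega$
>
> **Initialization** $\omega_1=\omega_0$
>
> **For** $t=1$ to $T$
> - Receive $(s_t,Z_t)$, where $(\mu_t,s_t)\sim\rho$ and $Z_t\sim\mu_t^n$ are drawn independently of the past
> - Solve Eq. (1) for $(\tau_{\omega_t}(s_t),Z_t)$ and form $\nabla_t$ by Eq. (4)
> - Update $\omega_{t+1}=\operatorname{proj}_\Omega(\omega_t-\gamma\nabla_t)$
>
> **Return** $\bar\omega=\frac1T\sum_{t=1}^T\omega_t$

**Remark 1 (The Two Expressions for the Meta-Subgradient).** Eq. (4) is the subgradient that is derived and bounded in [8, App. D.2], where $(\alpha_i)_{i=1}^n$ is described as a dual solution. The statement of [8, Prop. 4] rewrites it with $-\theta^\dagger w$ in place of $g$, and carries a factor $\lambda$ that should be read as $1$. By Eq. (2), the two expressions coincide when $g\in\operatorname{Ran}(\theta)$, and in particular when $\theta$ is invertible. At a singular $\theta$ the rewritten expression need not be a subgradient, and App. A shows that the theorem is false if it is used there. Eq. (4) is therefore the form in which the algorithm must be read.

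We can now prove the main theorem of [8].

**Theorem 5 (Excess Risk of the Learned Conditioning Function).** *Under Asms. 1 and 2, fix $\omega=(H,C)\in\Omega$ such that $\tau_\omega$ is admissible, and let $D=\|(H-H_0,C-C_0)\|_F$. Run Alg. 1 with $\gamma=D/(G\sqrt T)$. Then, in expectation over $(s_t,Z_t)_{t=1}^T$,*

$$
\begin{aligned}
\mathbb E\,\mathcal E_\rho(\tau_{\bar\omega})-\mathcal E_\rho^*\ \le\ &\frac{\mathbb E_s\operatorname{Tr}\big(\tau_\omega(s)^\dagger W(s)\big)}{2}+\frac{2L^2\,\mathbb E_s\operatorname{Tr}\big(\tau_\omega(s)\Sigma(s)\big)}{n}\\
&+\Big(\frac12+\frac2n\Big)\frac{(1+K^2)(LR)^2\,D}{\sqrt T}.
\end{aligned}
$$

*Proof.* If $D=0$, then $\bar\omega=\omega$ and Thm. 3 applies. Suppose $D>0$. Projecting onto the closed convex set $\Omega$ does not increase the distance to $\omega$, so Prop. 4 gives

$$
\begin{aligned}
\|\omega_{t+1}-\omega\|_F^2&\le\|\omega_t-\gamma\nabla_t-\omega\|_F^2\\
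&\le\|\omega_t-\omega\|_F^2-2\gamma\big(\mathcal L(\omega_t,s_t,Z_t)-\mathcal L(\omega,s_t,Z_t)\big)+\gamma^2G^2 .
\end{aligned}
$$

The iterate $\omega_t$ is bounded and independent of $(s_t,Z_t)$. Taking expectations and summing over $t$, we get

$$
\frac1T\sum_{t=1}^T\mathbb E\,\hat{\mathcal E}_\rho(\tau_{\omega_t})-\hat{\mathcal E}_\rho(\tau_\omega)\le\frac{D^2}{2\gamma T}+\frac{\gamma G^2}{2}=\frac{GD}{\sqrt T}.
$$

We now apply the first part of Thm. 3, then convexity together with the last display, and then the second part of Thm. 3:

$$
\mathbb E\,\mathcal E_\rho(\tau_{\bar\omega})\le\mathbb E\,\hat{\mathcal E}_\rho(\tau_{\bar\omega})\le\hat{\mathcal E}_\rho(\tau_\omega)+\frac{GD}{\sqrt T}\le\mathcal E_\rho^*+U(\tau_\omega)+\frac{GD}{\sqrt T}.\qquad∎
$$

We close the section with two comments.

**Proposed Vs. Original Proof.** The comparison with $w_\mu$ and the SGD recursion are common to both proofs. The remaining steps, which account for most of the argument in [8], change as follows.

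| Step | Proof in [8] | This work |
|---|---|---|
| Generalization | Strong convexity in a $\theta$-dependent norm, two growth inequalities, dual norms, the distance between two minimizers, and [3, Lemma 7] | Lemma 1 with $\theta'=\theta$ |
| Meta-subgradient | Fenchel conjugates, strong duality, and the subdifferential of a maximum via [9, Lemma 44] | Lemma 1 with $Z'=Z$ |
| Convexity | Joint convexity in $(w,\theta)$ and partial minimization | Follows from the subgradient inequality |
| Subgradient norm | Four trace norms and an auxiliary spectral decomposition | $B_s^\top B_s$ is a multiple of the identity |

The textbook stability proof [13, Ch. 13] also solves two problems and bounds the distance between their solutions, and it leaves the dependence on $\theta$ to a separate argument. In Prop. 2 the solution on $Z^i$ never appears.

**Learned Vs. Optimal Conditioning Function.** Take $w_\mu$ to be the minimizer of least norm. Suppose that the oracle $\tau_\rho$ of [8, Prop. 2] equals $\tau_{\omega_\rho}$ for some $\omega_\rho\in\Omega$, which is Asm. 2 of [8]. Then Thm. 5 with $\omega=\omega_\rho$ gives the rate highlighted in that paper,

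$$
\mathbb E\,\mathcal E_\rho(\tau_{\bar\omega})-\mathcal E_\rho^*\le\frac{2L\,\mathbb E_s\|W(s)^{1/2}\Sigma(s)^{1/2}\|_*}{\sqrt n}+\frac{G\,\|\omega_\rho-\omega_0\|_F}{\sqrt T},\tag{5}
$$

where $\|\cdot\|_*$ is the trace norm. App. B recalls $\tau_\rho$ and evaluates $U(\tau_\rho)$ directly.

## 5 Conclusion

We proved the excess risk bound of [8] from a single lower bound on the optimal value of the within-task problem. Applied to a change of data, it shows that the surrogate dominates the transfer risk. Applied to a change of representation, it shows that SGD minimizes the surrogate.

Two directions seem worth pursuing. The first is to adapt Lemma 1 to approximate certificates, in order to treat inexact and online inner algorithms. The second is to replace the completed square by the Fenchel–Young inequality, in order to treat non-quadratic regularizers.

## Appendix

App. A justifies Rem. 1, and App. B derives Eq. (5).

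### A Proof of the Statements in Rem. 1

**Dual Solutions Give Certificates.** Write $\ell_i=\ell(\cdot,y_i)$, and let $\ell_i^*$ be its Fenchel conjugate. In [8, App. D.2], the subgradient is Eq. (4) with $g=\frac1n\sum_i\alpha_ix_i$, where $\alpha$ maximizes

$$
-\frac1n\sum_{i=1}^n\ell_i^*(\alpha_i)-\frac12q_\theta(g).
$$

Put $w=-\theta g$. Optimality of $\alpha$ means that $\langle x_i,w\rangle\in\partial\ell_i^*(\alpha_i)$ for every $i$, or equivalently that $\alpha_i\in\partial\ell_i(\langle x_i,w\rangle)$. Then $u=-\theta^{1/2}g$ satisfies the first-order condition of Eq. (1). Hence $w=A(\theta,Z)$ and $g$ is a certificate, so Thm. 5 covers every choice of dual solution.

**The Pseudoinverse Expression Can Fail.** Let $d=k=1$, $\Phi\equiv1$ and $\ell(a,y)=|a-y|$. Let the environment consist of one task, concentrated at $(x,y)=(1,1)$. Then $L=R=K=1$, $W(s)=\Sigma(s)=1$ and $\mathcal E_\rho^*=0$. With $n=16$, $T=100$, $\omega_0=(0,0)$ and $\omega=(0,2)$, the bound in Thm. 5 equals $\frac14+\frac14+\frac14=\frac34$.

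At $\theta=0$ we have $\theta^\dagger w=0$, so the pseudoinverse expression gives $M=\frac18>0$. Every update is then projected back to $(0,0)$. The resulting predictor is $w=0$, whose excess risk is $1>\frac34$. By contrast, the certificate at $\theta=0$ is $g=-1$, so Eq. (4) gives $M=-\frac38$ and the iterates leave the origin.

### B Proof of Eq. (5)

Fix $s$ and omit it from the notation. The oracle of [8] is

$$
\tau_\rho(s)=\theta=c\,\Sigma^{\dagger/2}N\Sigma^{\dagger/2},\qquad N=\big(\Sigma^{1/2}W\Sigma^{1/2}\big)^{1/2},\qquad c=\frac{\sqrt n}{2L}.
$$

If $\Sigma v=0$, then $\langle x,v\rangle=0$ almost surely given $s$. For almost every task, $\mathcal R_\mu$ is then constant along $v$, so its least-norm minimizer is orthogonal to $v$. This shows that $\operatorname{Ran}(W)\subseteq\operatorname{Ran}(\Sigma)$. Since also $\operatorname{Ran}(N)\subseteq\operatorname{Ran}(\Sigma)$, multiplying out gives

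$$
\theta\Sigma\theta=c^2W,\qquad \operatorname{Tr}(\theta\Sigma)=c\operatorname{Tr}(N).
$$

The first identity shows that $\tau_\rho$ is admissible. Together they give $\operatorname{Tr}(\theta^\dagger W)=c^{-2}\operatorname{Tr}(\theta\Sigma)=c^{-1}\operatorname{Tr}(N)$. As $\operatorname{Tr}(N)=\|W^{1/2}\Sigma^{1/2}\|_*$, we conclude that

$$
U(\tau_\rho)=\Big(\frac1{2c}+\frac{2L^2c}{n}\Big)\mathbb E_s\operatorname{Tr}(N)=\frac{2L}{\sqrt n}\,\mathbb E_s\big\|W(s)^{1/2}\Sigma(s)^{1/2}\big\|_* .
$$

Substituting this value in Thm. 5 gives Eq. (5). ∎
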